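# Truthful Approximation Schemes for Deal Splitting with a Fixed Number of Goods and Public Stocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer needs given amounts of $R$ goods and splits the order among sellers whose stocks are public and whose prices are private. For fixed $R$ and known prices, Shachnai, Shmueli and Sayegh gave approximation schemes for the cheapest deal. We give schemes for fixed $R$ in which quoting the true prices is a dominant strategy and the order is always filled completely. We assume that no single seller is indispensable.

Our main result is a *deterministic truthful polynomial time approximation scheme (PTAS)* for sellers with arbitrary volume-discount price tables. Each seller must be of one of two kinds: it sells any number of copies of one package, up to its stock, or it sells any mix of its goods and holds enough of each to fill the order. This includes covering integer programs with multiplicity constraints, with one seller per variable.

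Without volume discounts, we obtain a randomized, universally truthful scheme that runs in quasi-polynomial time. It applies when each seller offers a public list of lots, each at least $1+1/\mathrm{poly}$ times the preceding one in every good.

## 1 Introduction

In a reverse auction the prices come from the sellers, and a seller will misquote them if it pays to do so. An algorithm that finds a cheap deal for the quoted prices may then find an expensive deal for the true ones. The Vickrey–Clarke–Groves (VCG) mechanism removes the incentive to misquote, but it needs an exactly optimal deal, which is NP-hard to find. We ask whether the approximation schemes for *deal splitting* of Shachnai, Shmueli and Sayegh [SSS-04, KS+11] have truthful counterparts.

The buyer's order is a vector $n=(n_1,\dots,n_R)$ of positive integers, and there are $m$ sellers. Seller $i$ has a public set of *valid sales* in $\mathbb Z_{\ge0}^R$. This set contains $0$ and a coordinate-wise largest vector $U_i\neq0$, the seller's *stock*. The seller has a private cost $c_i(q)\in\mathbb Z_{\ge 0}$ for each valid sale $q$, with $c_i(0)=0$. A *deal* assigns a valid sale $q_i$ to each seller so that $\sum_i q_i\ge n$. Its cost is $\sum_i c_i(q_i)$, and $\mathrm{OPT}$ is the minimum cost of a deal.

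A *mechanism* receives a bid for each $c_i$ and outputs a deal and payments. A seller's profit is its payment minus its true cost. The mechanism is *truthful* if bidding the true costs maximizes each seller's profit, whatever the others bid, and this profit is non-negative. A randomized mechanism is *universally truthful* if this holds for every outcome of its coins. Approximation ratios refer to the cost of the deal, not to the payments.

Throughout, we assume that **the order can be filled without any one seller**. Some such assumption is necessary, since an indispensable seller can demand any payment.

Our main result concerns two kinds of sellers, which may appear in the same auction.

- A *package seller* holds $d_i$ copies of one package $a_i\in\mathbb Z_{\ge0}^R$. Its valid sales are $za_i$ for $z=0,1,\dots,d_i$.
- A *wholesaler* sells any integer vector $0\le q\le U_i$. For each good $j$, either $U_{ij}=0$ or $U_{ij}\ge n_j$.

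All numbers are written in binary. A cost function has *volume discount* if, for valid sales $q,q'$ and $\lambda\ge1$,

$$q\le q'\le\lambda q\quad\Longrightarrow\quad c_i(q')\le\lambda\,c_i(q). \tag{VD}$$

This holds for every price table whose unit prices do not rise with the quantities, which is property (P1) of [SSS-04]. It remains true if a set-up charge is added. The price ranges, their number and their prices may all be private, since we only evaluate $c_i$ at polynomially many sales. Package sellers with linear costs give a *covering integer program with multiplicity constraints (CIP)*, $\min\{c^Tx: Ax\ge n,\ 0\le x\le d,\ x \text{ integral}\}$.

The usual route to a truthful scheme is to run VCG over a fixed, tractable range of outcomes. It fails for covering problems [NR-07, DR-14]. Suppose that each seller has one copy of its package, and that exactly the members of some minimal covering set bid zero. A mechanism with a finite ratio must select this set. Hence the range contains all minimal covers, and optimizing over it is NP-hard.

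### 1.1 Our Results

**Deal Splitting with Volume Discounts:** In Section 2 we give, for every fixed $R$, a deterministic truthful PTAS for package sellers and wholesalers whose costs satisfy (VD). It needs no estimate of $\mathrm{OPT}$ and no bound on the spread of the prices. In particular, CIP in fixed dimension has a truthful PTAS when each variable belongs to a different seller.

**Deal Splitting with Arbitrary Price Tables:** In Section 3 each seller offers a public list of lots, each at least $1+\rho$ times the preceding one in every good, at arbitrary private prices. For fixed $R$ and $\varepsilon$ we give a universally truthful mechanism of expected cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is quasi-polynomial in the input length and polynomial in $1/\rho$. This covers package sellers with polynomially many copies and arbitrary prices. It also covers package sellers whose volume-discount tables have public gaps between their ranges.

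Some restriction on sellers with limited stock is needed. If a seller may hold many different packages, a non-truthful PTAS still exists [SSS-04]. However, no deterministic truthful polynomial time mechanism then has a constant ratio unless P = NP (Appendix A). We do not settle the case of sellers who let the buyer choose the mix of goods and whose stocks are also smaller than the order. Nor do we treat private stocks.

**Techniques:** Both schemes use the fact that a deal remains feasible when a seller delivers more. We minimize a *score*, a slightly distorted cost that is easier to optimize than the true cost. Each seller then faces a price list computed from the other bids. A seller may prefer a different sale from the one that the score assigns to it, but we arrange that the preferred sale is always larger. The main work is to bound the cost of this surplus.

In Section 2, volume discount lets us assume that all but a constant number of sellers sell everything or nothing. The score distorts only the cost of an entire stock, and only below a level that the minimization itself selects. A penalty keeps this level small compared with the cost of the deal. As a result, only a constant number of sellers deliver more than planned, and each of them is cheap.

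In Section 3 the distortion is a small surcharge for using a lot at fine precision. It is tied to the price of the seller's *next* lot, which prevents downward deviations. Random weights bound the cost of the upward ones.

### 1.2 Related Work

**Procurement auctions:** The schemes of [SSS-04, KS+11] take the prices as given. For one good, Kothari, Parkes and Suri [KPS-03] gave an approximation scheme for volume-discount bids that is approximately truthful. Briest, Krysta and Vöcking [BKV-11] obtained exact truthfulness for one good and single-minded bidders, where a monotone algorithm suffices. A seller with a price table has many private parameters, and monotonicity in each of them is not enough. Minooei and Swamy [MS-12] studied covering problems with such sellers, and gave mechanisms for facility location and vertex cover. We know of no earlier truthful approximation scheme for buying two or more goods from sellers with limited stocks and private price tables.

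**Forward multi-unit auctions:** Much more is known when the auctioneer sells. Dobzinski and Nisan [DN-10] gave a deterministic truthful PTAS for one good and explicitly listed bids. Krysta, Telelis and Ventre [KTV-15] extended it to a fixed number of goods. Both run VCG over a fixed range, and we borrow their device of treating a constant number of bidders exactly. Dughmi and Roughgarden [DR-14] used random perturbations to obtain schemes for packing problems that are truthful in expectation. Vöcking [V-12] gave a universally truthful scheme in which different bidders face different VCG-like rules. Section 3 shares these two ideas.

**Covering integer programs:** Guessing the expensive items and rounding a vertex of a linear program goes back to Chandra, Hirschberg and Wong [CHW-76] and to Frieze and Clarke [FC-84]. It is also the basis of [SSS-04]. We use this method to minimize our first score exactly.

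## 2 Deal Splitting with Volume Discounts

Both of our mechanisms are truthful for the following standard reason. Each seller $i$ faces a price list $p_i$ that does not depend on its own bid, with $p_i(0)=0$. It is assigned a sale $q$ on the list that maximizes $p_i(q)-c_i(q)$ according to its bid, and it is paid $p_i(q)$.

### 2.1 Approximation Scheme

Fix a rational $\varepsilon\in(0,1]$, and let

$$h=\lceil R/\varepsilon\rceil,\qquad J=h+R,\qquad K=\lceil J/\varepsilon\rceil+1 .$$

We write $f_i=c_i(U_i)$ and $x^+=\max(x,0)$.

**Restricting the Sales:** For an integer $u\ge0$, let $G(u)$ consist of $0$, $u$ and all numbers $\lfloor(1+\varepsilon)^s\rfloor\le u$ with $s=0,1,\dots$. For every integer $0\le z\le u$ there is $z'\in G(u)$ with $z\le z'\le(1+\varepsilon)z$.

For a package seller let $Q_i=\{za_i:z\in G(d_i)\}$, and for a wholesaler let $Q_i=\prod_jG(U_{ij})$. The mechanism uses only sales in $Q_i$. These sets are public, and $N=\sum_i|Q_i|$ is polynomial in the input length. A sale other than $0$ and $U_i$ is called *partial*.

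**Plans and Their Scores:** A *plan* consists of three parts.

1. A set $D$ of at most $J$ sellers, and a partial sale $q_i\in Q_i$ for each $i\in D$.
2. A vertex $t$ of the polytope
$$\Big\{t\in[0,1]^{[m]\setminus D}:\ \sum_{i\notin D}t_iU_i\ \ge\ n-\sum_{i\in D}q_i\Big\}. \tag{1}$$
3. A *level* $\gamma\in\{0,1,2,4,8,\dots\}$.

A seller $i\notin D$ is *full* if $t_i>0$, and *idle* otherwise. The plan *induces* the deal in which each $i\in D$ sells $q_i$, full sellers sell their stocks, and idle sellers sell nothing. The set of plans does not depend on the bids. Since $t$ is a vertex, at most $R$ of its coordinates are fractional.

The *score* of the plan is

$$\sum_{i\in D}c_i(q_i)+\sum_{i\text{ full}}(f_i-\gamma)^++\max\Big\{S,\ \frac S2+K\gamma\Big\},\qquad\text{where } S=\sum_{i\notin D}t_i\min(f_i,\gamma). \tag{2}$$

Every score is at least $K\gamma$. At level $0$, the score equals the cost of the induced deal. A $0/1$ point of (1) is a vertex, so every deal that uses the sets $Q_i$ and has at most $J$ partial sales is induced by a plan of level $0$.

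Let $\Phi$ be the minimum score, and let $\Phi_{-i}$ be the minimum score of a plan in which $i$ is idle. Such a plan exists because no seller is indispensable. Both minima are attained, since only finitely many plans have score below a given bound.

**The Price Lists:** Set $p_i(0)=0$. For a partial sale $q\in Q_i$, let $P_i(q)$ be the minimum of (2), with the term $c_i(q)$ omitted, over the plans in which $i\in D$ sells $q$. Set
$$p_i(q)=\Phi_{-i}-P_i(q).$$

For a plan $\pi$ in which $i$ is full, let $s_\pi(\varphi)$ be its score when $f_i$ is replaced by the real number $\varphi\ge0$. Set $p_i(U_i)=\theta_i$, where

$$\theta_i=\sup\{\varphi\ge0:\ s_\pi(\varphi)<\Phi_{-i}\text{ for some plan $\pi$ in which $i$ is full}\},$$

and the supremum of the empty set is $0$. None of these prices depends on the bid of $i$.

**The Mechanism:**

(i) Find a plan $\pi^*$ of minimum score, breaking ties arbitrarily, and take its induced deal.

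(ii) For each $i\in D$ with $\theta_i-f_i>\Phi_{-i}-\Phi$, replace its sale by $U_i$. We say that $i$ is *promoted*.

(iii) Pay each seller the price of its sale on its list.

### 2.2 Analysis of the Scheme

Let $\mathrm{OPT}_J$ be the minimum cost of a deal that uses the sets $Q_i$ and has at most $J$ partial sales. Then $\Phi\le\mathrm{OPT}_J$. The first lemma is the only one that uses volume discount.

**Lemma 2.1** *If all costs satisfy (VD), then $\mathrm{OPT}_J\le(1+\varepsilon)^2\,\mathrm{OPT}$.*

**Proof:** Let $(q_i^*)$ be an optimal deal. Keep the sales of its $h$ most expensive sellers, or of all sellers if $m\le h$. Let $I$ be the set of the other sellers with $q_i^*\ne0$. Each $i\in I$ has $c_i(q_i^*)\le\mathrm{OPT}/h$.

For a package seller $i\in I$, define $\Lambda_i\ge1$ by $U_i=\Lambda_iq_i^*$. For a wholesaler let $\Lambda_i=\infty$. Consider the linear program

$$\text{minimize }\sum_{i\in I}\lambda_ic_i(q_i^*)\quad\text{subject to}\quad\sum_{i\in I}\lambda_iq_i^*\ge\sum_{i\in I}q_i^*,\qquad0\le\lambda_i\le\Lambda_i .$$

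The all-ones vector is feasible. Take an optimal vertex $\lambda$. At most $R$ of its coordinates lie strictly between their bounds.

Assign to each $i\in I$ the coordinate-wise minimum of $\lceil\lambda_i\rceil q_i^*$ and $U_i$, which is a valid sale. A package seller then supplies at least $\lambda_iq_i^*$. A wholesaler supplies, of each good $j$, at least $\lambda_iq_{ij}^*$ or at least $n_j$. So the order is filled.

If $\lambda_i$ is at one of its bounds, the sale is $0$ or $U_i$, and by (VD) it costs at most $\lambda_ic_i(q_i^*)$. Otherwise (VD) bounds its cost by $(\lambda_i+1)c_i(q_i^*)$. The new deal thus has at most $h+R=J$ partial sales, and costs at most $(1+R/h)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. Rounding each partial sale up to $Q_i$ loses at most another factor of $1+\varepsilon$, again by (VD). ∎

**Lemma 2.2** *Fix a seller $i$.*

*(a) Let $\pi$ be a plan of level $\gamma$ in which $i$ is full. Then $s_\pi$ is continuous and piecewise linear, with all slopes in $(0,1]$. Its slope is $1$ on $[\gamma,\infty)$, and $s_\pi(\varphi)\ge\varphi+(K-1)\gamma$.*

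*(b) The price $\theta_i$ is finite, and $s_\pi(\theta_i)\ge\Phi_{-i}$ for every such plan. If $\theta_i>0$, then equality holds for some such plan.*

**Proof:** (a) For $\varphi<\gamma$, only $S$ depends on $\varphi$, so the slope is $t_i$ or $t_i/2$. For $\varphi>\gamma$, only $(\varphi-\gamma)^+$ does. Also $s_\pi(\varphi)\ge(\varphi-\gamma)^++K\gamma$.

(b) Only finitely many plans have $s_\pi(0)<\Phi_{-i}$. By (a), each of their functions $s_\pi$ crosses the value $\Phi_{-i}$ exactly once. The number $\theta_i$ is the largest crossing point, or $0$ if there is none. ∎

**Lemma 2.3** *The mechanism always fills the order, and it is truthful.*

**Proof:** The induced deal fills the order by (1), and promotions only add supply. It remains to show that each seller $i$ receives a most profitable sale on its list.

Let $\sigma=\Phi_{-i}-\Phi\ge0$. Every partial sale $q$ satisfies $P_i(q)+c_i(q)\ge\Phi$, so its profit is at most $\sigma$. The sale $0$ has profit $0$, and the sale $U_i$ has profit $\theta_i-f_i$. We distinguish three cases, by the role of $i$ in $\pi^*$.

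*Seller $i$ is idle.* Then $\sigma=0$. Every plan $\pi$ in which $i$ is full has $s_\pi(f_i)\ge\Phi=\Phi_{-i}$. As $s_\pi$ is increasing, $\theta_i\le f_i$. So no sale has positive profit.

*Seller $i$ is in $D$.* Its planned sale has profit exactly $\sigma$. Step (ii) selects the better of this sale and $U_i$.

*Seller $i$ is full.* By Lemma 2.2(b),
$$s_{\pi^*}(\theta_i)-s_{\pi^*}(f_i)\ \ge\ \Phi_{-i}-\Phi\ =\ \sigma .$$
Since $s_{\pi^*}$ is strictly increasing, $\theta_i\ge f_i$. Since its slopes are at most $1$, it follows that $\theta_i-f_i\ge\sigma$. So $U_i$ is a most profitable sale. ∎

**Lemma 2.4** *The deal output by the mechanism costs at most $(1+\varepsilon)^2\,\mathrm{OPT}_J$.*

**Proof:** Let $C$ be the cost of the deal induced by $\pi^*$, and let $\gamma$ be the level of $\pi^*$. We have $f_i=(f_i-\gamma)^++\min(f_i,\gamma)$, and at most $R$ full sellers have $t_i<1$. Hence
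$$C\le\Phi+R\gamma\le(1+R/K)\,\Phi\le(1+\varepsilon)\,\mathrm{OPT}_J .$$

We claim that every promoted seller $i$ has $f_i<C/(K-1)$. Such a seller has $\theta_i>f_i\ge0$. By Lemma 2.2(b), there is a plan $\pi$ in which $i$ is full and $s_\pi(\theta_i)=\Phi_{-i}$. Let $\gamma'$ be its level. If $f_i\ge\gamma'$, then $s_\pi$ has slope $1$ on $[f_i,\theta_i]$, and
$$s_\pi(f_i)=\Phi_{-i}-(\theta_i-f_i)<\Phi .$$
This contradicts the minimality of $\Phi$. Therefore $f_i<\gamma'$.

To bound $\gamma'$, take the deal induced by $\pi^*$ and raise the sale of $i$ to $U_i$. The resulting deal is induced by a plan $\pi_0$ of level $0$, and $s_{\pi_0}(\theta_i)\le\theta_i+C$. By Lemma 2.2,

$$\theta_i+(K-1)\gamma'\ \le\ s_\pi(\theta_i)\ =\ \Phi_{-i}\ \le\ s_{\pi_0}(\theta_i)\ \le\ \theta_i+C .$$

Thus $\gamma'\le C/(K-1)$, which proves the claim.

At most $J$ sellers are promoted, so the promotions add at most $JC/(K-1)\le\varepsilon C$. ∎

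The proof of the next lemma is in Appendix B.

**Lemma 2.5** *A plan of minimum score, the promotions and the payments can be computed exactly in time $N^{O(K)}$ times a polynomial in the input length.*

Lemmas 2.1 and 2.4 give the ratio $(1+\varepsilon)^4$, and $K=O(R/\varepsilon^2)$. After rescaling $\varepsilon$ we obtain the main result.

**Theorem 2.6** *Fix $R$ and $\varepsilon>0$. Suppose that every seller is a package seller or a wholesaler, that the valid sales are public, that the private costs satisfy (VD), and that no seller is indispensable. Then there is a deterministic truthful polynomial time mechanism that fills the order at cost at most $(1+\varepsilon)\mathrm{OPT}$.*

Linear costs satisfy (VD), which gives the following.

**Corollary 2.7** *CIP with a fixed number of constraints has a deterministic truthful PTAS, provided that each variable belongs to a different seller, only the costs are private, and the program remains feasible when any one variable is set to zero.*

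## 3 Deal Splitting with Arbitrary Price Tables

Without volume discount, every good deal may need many partial sales, so the range of Section 2 is too small. We now let seller $i$ offer a public list of *lots* $q_i(0)=0,\ q_i(1),\dots,q_i(k_i)$ such that, for some $\rho\in(0,1]$,

$$q_i(\ell+1)\ge(1+\rho)\,q_i(\ell)\qquad\text{for }0\le\ell<k_i. \tag{3}$$

The costs $c_i(\ell)$ of the lots are private. We may assume that they are non-decreasing in $\ell$, since a seller can be allowed to deliver a larger and cheaper lot for the same payment. In this section $N=\sum_i(k_i+1)$.

### 3.1 Approximation Scheme

Let $\varepsilon\le1/8$ be a power of $1/2$, and set

$$E=\frac{\lceil\log_2(m/\varepsilon)\rceil}{\varepsilon},\qquad\zeta=\frac{\varepsilon}{E+1},\qquad\xi=\varepsilon\zeta,\qquad\eta=\frac{\xi}{2mN},\qquad M=\Big\lceil\frac{4m}{\rho}\Big\rceil .$$

**Weighting the Bids:** Draw $e_1,\dots,e_m\in\{0,\dots,E\}$ independently, with
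$$\Pr[e_i=s]=\varepsilon(1-\varepsilon)^s\ \text{ for }s<E,\qquad\Pr[e_i=E]=(1-\varepsilon)^E\le\varepsilon/m .$$
Let $w_i=(1-\zeta)^{e_i}$ and $b_i(\ell)=w_ic_i(\ell)$. With the convention $b_i(k_i+1)=\infty$, define
$$\delta_i(\ell)=\min\{\,b_i(\ell+1)-b_i(\ell),\ b_i(\ell)\,\}.$$

**Plans and Their Scores:** A *plan* now consists of a lot $x_i$ for each seller and a *grid* $g\in\{1,2,4,\dots\}^R$, such that

$$\sum_i g_j\big\lfloor q_{ij}(x_i)/g_j\big\rfloor\ \ge\ n_j\qquad\text{for }j=1,\dots,R. \tag{4}$$

Here $q_{ij}(\ell)$ is the $j$-th coordinate of $q_i(\ell)$. Since $n_j\ge1$, there are finitely many plans.

A lot $\ell$ of seller $i$ is *small* if $q_i(\ell)\le Mg$, and *large* otherwise. In a plan, the *charge* of seller $i$ is $b_i(x_i)$ if its lot is small, and $b_i(x_i)+\xi\delta_i(x_i)$ if its lot is large. The *score* is the sum of the charges.

**The Price Lists:** Let $P_i(\ell)$ be the minimum total charge of the sellers other than $i$, over all plans with $x_i=\ell$. It is finite because no seller is indispensable. The surcharge on large lots is what makes the following lemma true. Its proof is in Appendix B.

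**Lemma 3.1** *For fixed $R$ and $\varepsilon$, a number $\hat P_i(\ell)$ with $P_i(\ell)\le\hat P_i(\ell)\le(1+\eta)P_i(\ell)$ can be computed without reading the bid of $i$. The time is $N^{O(\log^2N)}$ times a polynomial in the input length and $1/\rho$.*

Define
$$V_i(\ell)=(1+\eta)^{k_i-\ell}\,\hat P_i(\ell),\qquad p_i(\ell)=\frac{V_i(0)-V_i(\ell)}{(1-\xi)\,w_i}.$$

**The Mechanism:** Seller $i$ sells the largest lot $y_i$ that minimizes $(1-\xi)b_i(\ell)+V_i(\ell)$, and is paid $p_i(y_i)$.

### 3.2 Analysis

The lot $y_i$ maximizes $p_i(\ell)-c_i(\ell)$, so the mechanism is truthful for every choice of the weights. We must show that these separate choices fill the order and are cheap.

Let $x$ be the lots of a plan of minimum score $F$. By the definition of $P_i$, for all $i$ and $\ell$,

$$b_i(x_i)+P_i(x_i)\ \le\ F\ \le\ b_i(\ell)+\xi\delta_i(\ell)+P_i(\ell). \tag{5}$$

Also, $(1+\eta)^N\le1+2\eta N$ gives

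$$P_i(\ell)\ \le\ V_i(\ell)\ \le\ (1+\xi/m)\,P_i(\ell). \tag{6}$$

**Lemma 3.2** *For every choice of the weights, $y_i\ge x_i$ for all $i$. Hence the order is filled.*

**Proof:** Let $\ell<x_i$. Then $\delta_i(\ell)\le b_i(x_i)-b_i(\ell)$, and (5) yields
$$P_i(\ell)-P_i(x_i)\ \ge\ (1-\xi)\big(b_i(x_i)-b_i(\ell)\big)\ \ge\ 0 .$$
Since $k_i-\ell\ge k_i-x_i+1$,
$$V_i(\ell)-V_i(x_i)\ \ge\ (1+\eta)^{k_i-x_i+1}\big(P_i(\ell)-P_i(x_i)\big)\ \ge\ (1-\xi)\big(b_i(x_i)-b_i(\ell)\big).$$
So no lot below $x_i$ is strictly better than $x_i$, and the largest minimizer is at least $x_i$. By (4), the order is filled. ∎

**Lemma 3.3** *The expected cost of the deal is at most $(1+O(\varepsilon))\,\mathrm{OPT}$.*

**Proof:** For each $e\in\{0,\dots,E+1\}^m$, fix a plan of minimum score, with lots $x(e)$ and score $F(e)$. The corresponding weights lie in $[1-\varepsilon,1]$. An optimal deal with the all-ones grid is a plan, and $\delta_i\le b_i$, so $F(e)\le(1+\xi)\mathrm{OPT}$. Therefore

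$$\sum_ic_i(x_i(e))\ \le\ \frac{F(e)}{1-\varepsilon}\ \le\ Z,\qquad\text{where } Z=\frac{1+\xi}{1-\varepsilon}\,\mathrm{OPT}. \tag{7}$$

Fix the drawn vector $e$ and a seller $i$. Let $e'$ be obtained by increasing $e_i$ by one, and let $x'=x_i(e')$. This change multiplies $b_i$ by $1-\zeta$ and leaves $P_i$ unchanged. Applying (5) to $e'$ with $\ell=y_i$ gives
$$(1-\zeta)\,b_i(x')+P_i(x')\ \le\ (1+\xi)(1-\zeta)\,b_i(y_i)+P_i(y_i).$$
The choice of $y_i$, together with (6), gives
$$(1-\xi)\,b_i(y_i)+P_i(y_i)\ \le\ (1-\xi)\,b_i(x')+(1+\xi/m)\,P_i(x').$$
Adding the two inequalities, we get
$$(\zeta-2\xi)\,b_i(y_i)\ \le\ \zeta\, b_i(x')+(\xi/m)\,P_i(x').$$
Divide by $\zeta w_i$, and use $P_i(x')\le F(e')$ and (7). This yields

$$(1-2\varepsilon)\,c_i(y_i)\ \le\ c_i(x')+\varepsilon Z/m. \tag{8}$$

For $s<E$ we have $\Pr[e_i=s]\le\Pr[e_i=s+1]/(1-\varepsilon)$. The event $e_i=E$ has probability at most $\varepsilon/m$, and $c_i(x')\le Z$ always holds. Hence
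$$\mathbb E\,[c_i(x')]\ \le\ \frac{\mathbb E\,[c_i(x_i(e))]}{1-\varepsilon}+\frac{\varepsilon Z}{m}.$$
Taking expectations in (8), summing over $i$ and using (7), we conclude that
$$(1-2\varepsilon)\ \mathbb E\Big[\sum_ic_i(y_i)\Big]\ \le\ \Big(\frac1{1-\varepsilon}+2\varepsilon\Big)Z .$$ ∎

Rescaling $\varepsilon$ gives the second result.

**Theorem 3.4** *Fix $R$ and $\varepsilon>0$. Suppose that the sellers offer public lots satisfying (3), with arbitrary private costs, and that no seller is indispensable. Then there is a universally truthful mechanism that always fills the order and has expected cost at most $(1+\varepsilon)\mathrm{OPT}$. Its worst-case running time is $N^{O(\log^2N)}$ times a polynomial in the input length and $1/\rho$.*

**Corollary 3.5** *Fix $R$ and $\varepsilon>0$, and suppose that no seller is indispensable. A universally truthful quasi-polynomial time mechanism of expected ratio $1+\varepsilon$ exists for sellers of one public package each, in both of the following cases.*

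*(a) The numbers of copies $d_i$ are public and polynomially bounded, and the costs are arbitrary.*

*(b) The admissible numbers of copies of each seller form a public union of ranges, written in binary, and the costs satisfy (VD).*

**Proof:** For (a), take all multiples of the package as lots, with $\rho=1/\max_id_i$.

For (b), keep the largest admissible number of copies. After keeping a number $s$, keep the largest admissible number that is at most $s/(1+\varepsilon)$, and continue until $0$ is reached. This gives polynomially many lots, and they satisfy (3) with $\rho=\varepsilon$. By (VD), rounding a sale up to a kept lot multiplies its cost by at most $1+\varepsilon$. ∎

## A Sellers with Many Packages

The following observation adapts the zero-bid argument of [NR-07, DR-14] from VCG-based mechanisms to all deterministic truthful ones.

**Proposition A.1** *Let $R=1$, and allow a seller to hold one copy of each of $k$ packages, with additive private costs, where $k$ is part of the input. Unless P = NP, no deterministic truthful polynomial time mechanism has a constant ratio $\alpha$.*

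**Proof:** Take a feasible instance of minimum knapsack with $k$ items, and scale its positive integer costs $c$ to multiples of $k+1$. Give all the items to seller 1. Let seller 2 offer the entire order at a price larger than $\alpha\sum_\ell c_\ell$. The mechanism must then buy a cover $X$ from seller 1.

Let $X^*$ be an optimal cover, and let $c'$ be $0$ on $X^*$ and $1$ elsewhere. When seller 1 bids $c'$, the optimum is $0$, so the mechanism buys some $X'\subseteq X^*$. Adding the two truthfulness inequalities between $c$ and $c'$ gives
$$c(X)\le c(X')+c'(X)-c'(X')\le c(X^*)+k .$$
All costs are multiples of $k+1$, so $X$ is optimal. ∎

## B Some Proofs

**Proof of Lemma 2.5:** We first minimize the score. We allow one of the numbers $f_i$ to be a non-integral rational, as this is needed for the thresholds.

Let $\gamma_{\max}$ be the first level that is at least $\max_if_i$. Raising the level beyond $\gamma_{\max}$ cannot lower a score. Among the plans of minimum score with level at most $\gamma_{\max}$, take one whose level $\gamma$ is largest. Call a seller *expensive* if $f_i>\gamma$.

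We claim that this plan has fewer than $4K+R$ expensive full sellers. Suppose not. Then $\gamma<\gamma_{\max}$, and at least $4K$ expensive sellers have $t_i=1$. Let $\gamma'$ be the next level, and let $S'=\sum_{i\notin D} t_i\min(f_i,\gamma')$.

- If $\gamma\ge1$, then $\gamma'=2\gamma$ and $S'\ge4K\gamma=2K\gamma'$.
- If $\gamma=0$, then $\gamma'=1$. At least $4K-1$ of these sellers have $f_i\ge1$, so again $S'\ge2K\gamma'$.

At level $\gamma'$, the maximum in (2) therefore equals $S'$, and the score is
$$\sum_{i\in D}c_i(q_i)+\sum_{i\text{ full}}\big(f_i-(1-t_i)\min(f_i,\gamma')\big).$$
Replacing $\gamma'$ by $\gamma$ does not decrease this expression, and the result is at most the score at level $\gamma$. This contradicts the choice of $\gamma$ and proves the claim.

The algorithm enumerates the set $D$ with its sales, the level $\gamma\le\gamma_{\max}$, and a set $H$ of fewer than $4K+R$ expensive sellers outside $D$. Setting $t_i=0$ for all other expensive sellers defines a face of (1). If the face is non-empty, the algorithm finds a vertex of it that minimizes the linear function $S$. This is also a vertex of (1), so it defines a plan. The algorithm returns the plan of least score among those found.

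Consider the guess that matches the plan chosen above, with $H$ equal to its set of expensive full sellers. The vertex found has no larger value of $S$, and its expensive full sellers lie in $H$. Its score is therefore minimum.

The same algorithm, run without seller $i$, computes $\Phi_{-i}$. A seller that keeps its partial sale $q_i$ is paid $\Phi_{-i}-\Phi+c_i(q_i)$.

It remains to compute $\theta_i$, which lies in $[0,\Phi_{-i}]$. Given a rational $\varphi\ge0$, delete the partial sales of $i$ and set $f_i=\varphi$. By Lemma 2.2, the minimum score is then below $\Phi_{-i}$ if and only if $\varphi<\theta_i$. Moreover, $\theta_i$ is either $0$ or the solution of $s_\pi(\varphi)=\Phi_{-i}$ on a linear piece of some $s_\pi$. The coefficients of this equation come from the bids, vertices of (1) and levels at most $\Phi_{-i}$. Hence $\theta_i$ is a rational of polynomial length, and binary search followed by continued fraction rounding finds it exactly. ∎

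**Proof of Lemma 3.1:** Fix $x_i=\ell$. In this proof, $r$ ranges over the sellers other than $i$, and the *value* of a plan is their total charge. Let $P=P_i(\ell)$.

*An exchange step.* Take any plan and move some of the sellers $r$ to higher lots. Let $u$ be the coordinate-wise maximum of their new lots. We claim that there is a grid $g'\ge g$ for which the new lots form a plan and $u\le Mg'$.

If $\rho u_j/(2m)<g_j$, let $g'_j=g_j$. Then (4) still holds for good $j$. Otherwise let $g'_j$ be the largest power of two that is at most $\rho u_j/(2m)$. By (3), the seller attaining $u_j$ has added at least $\rho u_j/(1+\rho)\ge mg'_j$ units of good $j$. Rounding all $m$ lots down loses less than $mg'_j$ units, so (4) again holds. In both cases $u_j\le Mg'_j$, which proves the claim.

After this step, small lots remain small, and every lot that is at most $u$ is small. In particular, the moved sellers pay no surcharge.

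*A structured plan.* We have $P=0$ exactly when $q_i(\ell)$ and the highest zero-cost lots of the other sellers fill the order, which is easy to test. Otherwise $1/2\le P\le2\sum_rc_r(k_r)$. By trying all powers of two in this range, we may assume that we know $T$ with $P/2<T\le P$. Let $\tau=\eta T/N$.

Let $(x,g)$ be a plan that minimizes its value minus $\tau\sum_rx_r$. Its value is at most $P+\tau N\le(1+\eta)P<4T$. The exchange step shows that

$$b_r(s)-b_r(x_r)\ge\tau\qquad\text{for all $r$ and all }s>x_r, \tag{9}$$

since otherwise moving $r$ to lot $s$ would improve the objective.

Let $\Gamma$ be the set of numbers $\tau,2\tau,4\tau,\dots$ that are at most $4T$. For $\gamma\in\Gamma$, let $u^\gamma$ be the coordinate-wise maximum of all lots $q_r(s)$ with
$$s>x_r\quad\text{and}\quad b_r(s)-b_r(x_r)<2\gamma ,$$
or $0$ if there are none. Call $r$ *$\gamma$-exceptional* if its lot $x_r$ is large, $\delta_r(x_r)\in[\gamma,2\gamma)$ and $q_r(x_r)\le u^\gamma$.

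There are at most $2R/\xi$ such sellers for each $\gamma$. Indeed, $u^\gamma$ is attained by moving at most $R$ sellers, which raises $\sum_rb_r(x_r)$ by at most $2R\gamma$. The exchange step then removes a surcharge of at least $\xi\gamma$ from every $\gamma$-exceptional seller, and creates no new surcharge. The bound follows from the choice of $(x,g)$.

Call a lot $s$ of seller $r$ *forced* if $b_r(s)<\tau$, or if $b_r(s)\in[\gamma,2\gamma)$ and $q_r(s)\not\le u^\gamma$ for some $\gamma\in\Gamma$. Lot $0$ is forced. By (9) and the definition of $u^\gamma$, no forced lot of $r$ lies above $x_r$.

Suppose that $x_r$ is large and that $r$ is not exceptional for any $\gamma$. We show that $x_r$ is forced.

- If $\delta_r(x_r)<\tau$, then (9) gives $\delta_r(x_r)=b_r(x_r)$. So $b_r(x_r)<\tau$.
- Otherwise $\delta_r(x_r)\in[\gamma,2\gamma)$ for some $\gamma\in\Gamma$, and $q_r(x_r)\not\le u^\gamma$. If $\delta_r(x_r)$ were equal to $b_r(x_r+1)-b_r(x_r)$, we would have $q_r(x_r)\le q_r(x_r+1)\le u^\gamma$. Hence $b_r(x_r)=\delta_r(x_r)\in[\gamma,2\gamma)$.

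Consequently, a seller that is not exceptional obeys the following rule. If its highest forced lot is large, then $x_r$ is that lot. Otherwise $x_r$ is small.

*The algorithm.* Guess $T$ and $g$. For each $\gamma\in\Gamma$, guess the vector $u^\gamma$ and the $\gamma$-exceptional sellers with their lots. The rule above then fixes all remaining large lots.

Each remaining seller must take a small lot, whose rounded size in units of $g$ lies in $\{0,\dots,M\}^R$. A dynamic program over the rounded totals in $\{0,\dots,mM\}^R$ finds the cheapest choice of small lots that satisfies (4), if one exists. Return the least value found. Every value found is the value of a plan, so it is at least $P$. For the correct guess it is at most $(1+\eta)P$.

There are polynomially many choices of $T$ and $g$, and $N^{O(R/\xi)}$ choices for each $\gamma$. Since $|\Gamma|=O(\log(N/\varepsilon))$ and $1/\xi=O(\varepsilon^{-3}\log(N/\varepsilon))$, the time bound follows. ∎
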